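# The Complexity of Unbounded Equivalence for Equality-Free and Noisy GFODD

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized First Order Decision Diagrams (GFODD) represent numerical functions of relational structures by using aggregation in place of quantification. Their equivalence problem is undecidable, and its previous complexity analysis assumed a bound on the number of objects. We study equivalence over all finite interpretations, for two diagrams with the same aggregation list, rational leaves, and predicates of bounded arity. We identify classes where the problem is decidable with no restriction on alternation. For diagrams without equality and with strictly positive leaves, equivalence under sum, average and product aggregation is PSPACE-complete. It is coNEXP-complete if an innermost block of max or min is also allowed. For diagrams with equality and with leaves strictly between 0 and 1, equivalence under product and noisy-or aggregation is PSPACE-complete. Finally, for diagrams without equality we classify every pattern of max, min, sum, average and product blocks as decidable or undecidable, both with and without zero leaves.

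## 1 Introduction

Equivalence of first order sentences over finite structures is undecidable, and one alternation of quantifier blocks suffices to make it so [3]. Languages that replace quantifiers with numerical aggregation typically contain first order logic and inherit this difficulty. Exact reasoning in such languages has therefore relied on shallow nesting or on a bound on the domain.

GFODDs [13] are a language of this kind, developed to represent value functions in relational planning. Their purpose is to describe all domain sizes at once, so a simplification of a diagram should be valid for all sizes. Hescott and Khardon [10] placed equivalence for min and max aggregation in the polynomial hierarchy when a bound on the size is part of the input, and they proposed sum, product and average as the next case to study. In this paper we treat these operators and remove the bound.

Sums and products simulate existential and universal quantifiers by distinguishing zero from nonzero values. We show that, in the absence of equality, excluding zero leaves is enough to restore decidability at every alternation depth. For two diagrams with the same aggregation list, rational leaves and bounded arity, our results are as follows.

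(1) For equality-free diagrams with positive leaves and any list of sum, average and product aggregations, equivalence is PSPACE-complete (Theorem 7).

(2) If the list in (1) may also end with one block of max or one block of min, equivalence is coNEXP-complete (Theorem 9).

(3) For equality-free diagrams over these five operators, with binary predicates available, we determine the decidable block patterns (Theorem 10). With positive leaves, a pattern is decidable exactly when max or min occurs at most as its last block. With zero leaves allowed, it is decidable exactly when it is a subsequence of $\Sigma\max$ or of $\Sigma\,\Pi\min$. Here $\Sigma$ is a block of sums and averages, and $\Pi$ is a block of products.

(4) For diagrams with equality, leaves in $(0,1)$, and any list of product and noisy-or aggregations, equivalence is PSPACE-complete (Theorem 11).

On the values 0 and 1, product and noisy-or are exactly $\forall$ and $\exists$. Thus (4) shows that finite equivalence of prenex first order sentences with a common prefix becomes decidable when the truth values of their matrices are changed to $\epsilon$ and $1-\epsilon$. Nested noisy-or with equality tests is also a basic construct of relational Bayesian networks [11].

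Positivity does not allow us to compare diagrams one aggregation at a time. For example, writing $[\cdot]$ for the 0/1 value of an atom, the value of
$$\prod_x\sum_y\prod_z 2^{[\mathit{link}(x,z)]+[\mathit{red}(y)]}$$
is unchanged when $\mathit{link}(x,z)$ is replaced with $\mathit{link}(z,x)$, although the individual sums change. Our algorithms account for all such cancellations.

The closest decidability results concern shallow aggregation. Cohen, Sagiv and Nutt [7] decide equivalence of queries with negation, comparisons and one aggregate such as sum or product. Chen and Mengel [5] and Cohen [6] treat conjunctive forms of the pattern $\Sigma\max$. Achilleos and Pedersen [1] treat a weighted logic over words in which products are not nested. To our knowledge, the decidability statements in (1), (2) and (4) are new.

Our proofs use two known ideas. The first is to replace objects with many copies and study the result as a function of the numbers of copies, as is done for conjunctive queries [4, 6]. The second is the theory of exponential identities, due to Macintyre [16] and Wilkie [18]. Together these handle the copies of one fixed interpretation. The main work here is to handle all interpretations, which we do by reducing an identity to small identities at deeper levels of the aggregation list.

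The paper is organized as follows. Section 2 gives definitions and Section 3 develops the algebra. Section 4 proves (1)–(3), and Section 5 proves (4). The last section discusses the cases that remain open.

## 2 GFODDs and their Equivalence Problem

### 2.1 Syntax

A signature has finitely many predicates and constants, and arities are bounded by a fixed number. A GFODD consists of an aggregation list and a rooted acyclic graph. Each internal node tests an atom, possibly an equality, and has a true child and a false child. Leaves hold non-negative rationals written in binary.

The list orders the variables and gives each one an operator. The operators are max, min, sum, average, product, and *noisy-or*, which maps $a_1,\ldots,a_m$ to $1-\prod_i(1-a_i)$. A *block* is a maximal run of one operator, where sum and average count as the same operator. The *pattern* of a list is its sequence of block types.

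A diagram is *equality-free* if it has no equality atoms, and *positive* if it has no zero leaf. It is *noisy* if its leaves lie in $(0,1)$ and it uses only product and noisy-or.

GFODDs are usually required to be *sorted*, that is, to test atoms in an order given by an order on predicates followed by the lexicographic order on arguments. The order on variables used here is independent of the aggregation list. As in [10], our upper bounds do not need sorting and our lower bounds hold with it.

### 2.2 Semantics

Interpretations are finite and nonempty. A valuation of the variables selects a leaf. The value $\mathrm{MAP}_B(I)$ is obtained by aggregating these leaves over the domain of $I$, from the last variable of the list to the first.

**Definition 1 (Unbounded Equivalence).** Given diagrams $B_1,B_2$ with the same aggregation list, return Yes iff $\mathrm{MAP}_{B_1}(I)=\mathrm{MAP}_{B_2}(I)$ for every finite interpretation $I$.

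We write $q$ for the total number of variables and constants in the input.

**Lemma 2.** For lists without noisy-or, the answer is unchanged by replacing average with sum, by inserting an unused sum variable anywhere, or by putting an unused product variable first.

**Proof.** By induction from the end of the list, the first two changes multiply each intermediate value by a positive factor that depends only on the domain size and the place in the list. The third raises both final values to the same positive power. □

### 2.3 Blow-ups and Rich Interpretations

Let $I$ have domain $V$, and let $n=(n_v)_{v\in V}$ be positive integers. The *blow-up* $I[n]$ has $n_v$ copies of each $v$. A predicate holds of copies exactly when it holds of the originals. We identify $v$ with its first copy, which also fixes the constants.

Sub-interpretations are induced and contain the objects named by constants. If there are no constants we allow the empty sub-interpretation. Call $I^*$ *$r$-rich* if, for each sub-interpretation $J$, every extension of $J$ with at most $r$ objects in total embeds in $I^*$ by a map fixing $J$. The following is the standard argument for extension axioms [8].

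**Lemma 3.** For every $r$, every interpretation extends to a finite $r$-rich one.

**Proof.** It suffices to realize extensions by one object. Add $N$ objects and set every new ground atom by a fair coin. For a given set of fewer than $r$ objects and a given way to attach one more, each unused new object realizes it independently, with probability at least some $\delta>0$ independent of $N$. There are $O(N^r)$ requirements, and each fails with probability at most $(1-\delta)^{N-r}$. For large $N$ all can be met. □

## 3 The Algebra of Multiplicities

This section describes the functions of $n$ that arise from blow-ups. Fix a finite set $V$ and a region $U=(\lambda,\infty)^V$ with $\lambda\ge0$. A function is *positive* if it is positive throughout $U$. For $\alpha\in\mathbb N^V$ write $n^\alpha=\prod_v n_v^{\alpha_v}$ and $|\alpha|=\sum_v\alpha_v$. For a tuple $\mathbf z$ over $V$ write $n^{\mathbf z}=\prod_i n_{z_i}$.

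We use two classical theorems.

*Ax's theorem* [2, Theorem 3], specialized to real analytic functions on $U$. If $y_1,\ldots,y_m$ are linearly independent over $\mathbb Q$ modulo constants, then the transcendence degree of $\mathbb R(y_1,\ldots,y_m,e^{y_1},\ldots,e^{y_m})$ over $\mathbb R$ is at least $m$ plus the rank of the matrix $(\partial y_i/\partial n_v)$.

*Hardy's theorem* [9]. A real function on a half-line, built from its variable and real constants by field operations, exp and log, is eventually positive, eventually negative, or eventually zero.

The next lemma is a variant of Wilkie's construction [18]. We include a proof of the form we need.

**Lemma 4.** There is a set $\mathcal P$ of positive analytic functions on $U$ with the following properties. Let $\mathcal E$ be the multiplicative group generated by the functions $\pi^{n^\alpha}$, for $\pi\in\mathcal P$ and $\alpha\ne0$, and let $\mathcal R=\mathbb Q[n][\mathcal E]$.

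(a) The $n_v$ and the $\pi^{n^\alpha}$ are algebraically independent over $\mathbb R$. Hence $\mathcal R$ has unique factorization, its units are the nonzero rational multiples of members of $\mathcal E$, and distinct members of $\mathcal E$ are linearly independent over $\mathbb Q[n]$.

(b) The functions $\log\pi$, for $\pi\in\mathcal P$, are linearly independent over $\mathbb Q[n]$.

(c) $\mathcal P$ consists of the prime numbers and one positive associate of each irreducible element of $\mathcal R$ that has no zero in $U$.

(d) A nonzero element of $\mathcal R$ is nonzero at some integer point of $U$.

**Proof.** We proceed in stages, starting with $\mathcal R_0=\mathbb Q[n]$. Let $\mathcal P_j$ be as in (c) for $\mathcal R_j$. We can keep all earlier choices, because adjoining independent invertible variables preserves irreducibility and non-association. Define the indexed families
$$L_j=(\log\pi:\pi\in\mathcal P_j\text{ nonconstant}),\qquad Z_j=(\pi^{n^\alpha}:\pi\in\mathcal P_j,\ \alpha\neq0),$$
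with $L_{-1}=Z_{-1}=\emptyset$. Obtain $\mathcal R_{j+1}$ by adjoining the members of $Z_j$ and their inverses to $\mathbb Q[n]$. We show by induction that $n,L_j,Z_j$ are algebraically independent over $\mathbb R$.

Call a finite subfamily $T$ of $L_j\cup Z_j$ *closed* if it satisfies two conditions. With $\log\pi$ it contains all members of $Z_{j-1}$ occurring in $\pi$. With $\pi^{n^\alpha}$, for nonconstant $\pi$, it contains $\log\pi$. Every finite subfamily of $L_j\cup Z_{j-1}$, or of $L_j\cup Z_j$, lies in a closed subfamily of the same family.

Associate $y=\log\pi$ with the member $\log\pi$, and $y=n^\alpha\log\pi$ with the member $\pi^{n^\alpha}$. Suppose the functions $y$ of a closed $T$ are linearly independent over $\mathbb Q$ modulo constants. For all but countably many real $\theta$, they remain so after adding the functions $\theta n_v$. Ax's theorem then gives transcendence degree at least $|T|+2|V|$. The field in that theorem is contained in the field generated by $T$, the $n_v$ and the $e^{\theta n_v}$. These $|T|+2|V|$ generators must therefore be algebraically independent. It remains to verify the linear independence, which we do in two steps.

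First consider $L_j\cup Z_{j-1}$. Clearing denominators in a linear relation and exponentiating shows that some $E\prod\pi^{e_\pi}$ is constant, where $E$ is a Laurent monomial in $Z_{j-1}$ and the $\pi$ are nonconstant. By induction this is an identity of rational functions in independent variables, so the constant is rational. Unique factorization in $\mathcal R_j$ makes every exponent zero. Thus $n,L_j,Z_{j-1}$ are algebraically independent.

Next consider $L_j\cup Z_j$. A linear relation says that $\sum_\pi p_\pi(n)\log\pi$ is constant, where $p_\pi\in\mathbb Q[n]$, and $p_\pi(0)=0$ when $\pi$ is a prime number. The first step gives $p_\pi=0$ for nonconstant $\pi$. The remaining $p_\pi$ vanish because the logarithms of primes are linearly independent over $\mathbb Q$.

Taking $\mathcal P=\bigcup_j\mathcal P_j$ gives (a) and (c), and the last argument gives (b). For (d), fix all variables but one. By Hardy's theorem and analyticity, an element that vanishes at all large integer values of that variable vanishes on the whole half-line. Applying this to each variable in turn proves (d). □

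A *positive quotient* is a quotient of two positive elements of $\mathcal R$. The factors of a positive element have no zeros, so a positive quotient has the form $G=E\prod_{\pi\in\mathcal P}\pi^{e_\pi}$ with $E\in\mathcal E$. Consequently
$$\log G=\sum_\pi p_\pi(n)\log\pi,\qquad p_\pi\in\mathbb Z[n],\quad p_\pi(0)=e_\pi. \tag{1}$$
In particular, $G^{m(n)}\in\mathcal E$ whenever $m\in\mathbb Z[n]$ and $m(0)=0$.

**Lemma 5.** Let $G_\alpha$, for finitely many $\alpha\in\mathbb N^V$, be positive quotients, each of which is either a rational constant or not a unit of $\mathcal R$. If $\prod_\alpha G_\alpha^{\,n^\alpha}=1$, then every $G_\alpha$ is 1.

**Proof.** Suppose some $G_\alpha$ is not constant, and choose one with $|\alpha|$ least. Some nonconstant $\pi$ has exponent $e\ne0$ in $G_\alpha$. Expand $\sum_\beta n^\beta\log G_\beta$ using (1). Any $\beta\ne\alpha$ for which $n^\beta$ divides $n^\alpha$ has constant $G_\beta$, so the coefficient of $n^\alpha\log\pi$ is $e$. This contradicts Lemma 4(b). Hence all the $G_\alpha$ are constants, and $\sum_\alpha n^\alpha\log G_\alpha=0$ makes them all 1. □

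## 4 The Complexity of Equivalence with Sum and Product

In this section diagrams are equality-free and do not use noisy-or. Until Theorem 10 they are also positive, and max or min occurs at most as a final block. By Lemma 2 we may assume that the list before that block is
$$\prod_{y_1}\sum_{\mathbf z_1}\cdots\prod_{y_h}\sum_{\mathbf z_h},$$
where each $y_j$ is one variable, each $\mathbf z_j$ is a $k$-tuple, and $1\le h,k\le q+1$.

Fix an interpretation $I$ with domain $V$. A *position of depth $j$* is a sequence $(i,y_1,\mathbf z_1,\ldots,y_j,\mathbf z_j)$, where $i\in\{1,2\}$ selects a diagram and the other entries are from $V$. For a position $a$ of depth $h$, let $E_a$ be the leaf reached, or the result of the final block if there is one. These positive rationals form the *table* of $I$. For smaller depths define functions on $U=(0,\infty)^V$ by
$$E_a=\prod_{y\in V}F_{a,y}^{\,n_y},\qquad F_{a,y}=\sum_{\mathbf z\in V^k}n^{\mathbf z}E_{a,y,\mathbf z}. \tag{2}$$
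By induction, $F_{a,y}$ is a positive element of $\mathcal R$, and $E_a\in\mathcal E$ at every depth below $h$. Copies cannot be distinguished without equality, so $\mathrm{MAP}_{B_i}(I[n])=E_{(i)}(n)$. By Lemma 4(d), the diagrams agree on all blow-ups of $I$ iff $E_{(1)}=E_{(2)}$.

A *test* is a list of at most $4k$ positions $a_i$ of a common depth, with signs $s_i=\pm1$. It *passes* if $\prod_iE_{a_i}^{s_i}=1$. The *root test* is $E_{(1)}/E_{(2)}=1$.

Fix an object $o\in V$. For $o\in S\subseteq V$, we *restrict to $S$* by letting $y$ and $\mathbf z$ in (2) range over $S$. The entries of $a$ itself need not lie in $S$. Restriction is the limit $n_v\to0$ for $v\notin S$, since every $F_{a,y}$ stays positive while $n_o>0$. Thus identities are preserved by restriction. The constructions below apply equally to the restricted functions.

We first normalize the sums, so that no factor can move between levels as it did in the example of Section 1. Let $\mathbf o=(o,\ldots,o)$ and $u=n_o$. Then
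$$M_{a,y}=F_{a,y}/E_{a,y,\mathbf o}$$
is a monic polynomial of degree $k$ in $u$ over the ring $\mathbb Q[n_v:v\ne o][\mathcal E]$. By Lemma 4(a), $u$ is an indeterminate over this ring.

For $\mathbf y=(y_1,\ldots,y_t)$ write $a[\mathbf y]=(a,y_1,\mathbf o,y_2,\mathbf o,\ldots,y_t)$. Substituting $F_{a,y}=M_{a,y}E_{a,y,\mathbf o}$ repeatedly in (2) gives, for $a$ of depth $j<h$,
$$E_a=\prod_{t=1}^{h-j}\ \prod_{\mathbf y\in V^t}M_{a[\mathbf y]}^{\,n^{\mathbf y}}\ \cdot\prod_{\mathbf y\in V^{h-j}}E_{a[\mathbf y],\mathbf o}^{\,n^{\mathbf y}}. \tag{3}$$
For a test of depth $j$ and $1\le|\alpha|\le h-j$, put
$$G_\alpha=\prod_i\ \prod_{\mathbf y:\,n^{\mathbf y}=n^\alpha}M_{a_i[\mathbf y]}^{\,s_i}.$$
If $|\alpha|=h-j$, let $\gamma_\alpha$ be the corresponding product of the rationals $E_{a_i[\mathbf y],\mathbf o}^{\,s_i}$. Otherwise let $\gamma_\alpha=1$.

The product $G_\alpha$ can have $4k\cdot h!$ factors, and expanding it would make the identities grow at every level of a recursion. We avoid this by comparing its factors in pairs. Let $\langle M,M'\rangle$ be the number of pairs consisting of a root of $M$ and an equal root of $M'$. Roots are counted with multiplicity, in an algebraic closure of the fraction field of the coefficient ring.

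**Lemma 6.** Consider a test of depth $j<h$.

(a) The test passes iff $G_\alpha=\gamma_\alpha=1$ for every $\alpha$.

(b) $G_\alpha=1$ iff $\sum ss'\langle M,M'\rangle=0$, where the sum is over ordered pairs of its factors $M^s,(M')^{s'}$.

(c) For each such pair there are expressions $D_{\ell,\beta}$, indexed by $\ell+|\beta|=k^2$ with $\beta_o=0$, such that $\langle M,M'\rangle$ is the least $\ell$ for which some $D_{\ell,\beta}$ is nonzero. Each $D_{\ell,\beta}$ is an integer combination of at most $K=(k^2+1)^{2k^2}$ products of $2k$ functions $E_b$. The positions $b$ have depth $j+|\alpha|$, and extend the index of $M$ or $M'$ by a tuple over $\operatorname{supp}\beta\cup\{o\}$.

**Proof.** By (3), the product in the test is $\prod_\alpha(\gamma_\alpha G_\alpha)^{n^\alpha}$. Units of $\mathcal R$ have degree zero in $u$, so a quotient of monic polynomials that is a unit must be 1. Hence $\gamma_\alpha G_\alpha$ is a rational constant or not a unit, and it equals 1 only if both factors do. Lemma 5 now gives (a).

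The sum in (b) equals $\sum_\rho(\operatorname{ord}_\rho G_\alpha)^2$, where $\rho$ ranges over the roots. A quotient of monic polynomials is 1 iff all these orders vanish.

For (c), let $F,F'$ be the sums normalized by $M,M'$, and consider the resultant
$$D(t)=\operatorname{Res}_u\bigl(F(u),F'(u+t)\bigr).$$
Up to a unit this is $\prod_{\rho,\rho'}(t+\rho-\rho')$, taken over the roots of $F$ and $F'$. Its order at $t=0$ is therefore $\langle M,M'\rangle$. Let $D_{\ell,\beta}\in\mathbb Q[\mathcal E]$ be the coefficient of $t^\ell n^\beta$.

Treating the $E_b$ in $F$ and $F'$ as symbols, the resultant has integer coefficients and is homogeneous of degree $k$ in the symbols of each sum. It is also homogeneous of degree $k^2$ in $t$ and the $n_v$. The coefficient of $t^\ell n^\beta$ is unaffected by dropping summands of $F,F'$ that use an object outside $\operatorname{supp}\beta\cup\{o\}$. At most $(k^2+1)^k$ summands of each remain, which gives the bound $K$. □

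Comparing two products in $D_{\ell,\beta}$ is again a test, with $4k$ positions and a greater depth. If that depth is below $h$, the products lie in $\mathcal E$. By Lemma 4(a), $D_{\ell,\beta}$ is then zero iff the integer coefficients sum to zero within each class of equal products. At depth $h$, $D_{\ell,\beta}$ is a rational number. Lemma 6 thus gives a recursive procedure in which the size of a test does not grow.

**Theorem 7.** Unbounded Equivalence for positive equality-free diagrams with sum, average and product aggregation is PSPACE-complete. Hardness holds with one unary predicate.

**Proof.**

**Membership in PSPACE:** We simulate the recursive procedure on a rich interpretation without constructing it. The simulation stores a small interpretation $J$ containing the constants, $o$, and the entries of the current positions. To range over $\alpha$, it enumerates the extensions of $J$ by at most $h$ objects and the vectors $\alpha$ supported in them. To range over $\beta$, it does the same with at most $k^2$ further objects. The recursion has depth at most $h$, so $J$ never has more than $r=q+1+h(h+k^2)$ objects.

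Suppose $J$ is embedded in an $r$-rich $I^*$. Each $\alpha$ or $\beta$ over $I^*$ gives one of the enumerated extensions, and each enumerated extension occurs in $I^*$. A table entry depends only on the atoms over its position and the constants. By induction downward on depth, the simulation therefore returns the outcome of the test in $I^*$, for every embedding of $J$.

The algorithm runs the root test on each $J$ whose objects are $o$ and those named by constants, and accepts if all runs pass. If a run fails, extend its $J$ to an $r$-rich $I^*$. The diagrams then differ on a blow-up of $I^*$. If all runs pass, take any $I$, choose $o$ in it, and extend it to an $r$-rich $I^*$. The root test passes in $I^*$. Restricting to the domain of $I$ and setting every $n_v=1$ shows that the diagrams agree on $I$.

Each level uses polynomial space. Bounded arity gives $J$ polynomial size. The pairs of factors of $G_\alpha$, and the terms in the expansion of the $2k\times2k$ Sylvester determinant for $D$, can be enumerated one at a time using counters of polynomial length. The sum for a class is found by comparing one term with all the others. At depth $h$, the terms have a common denominator of polynomial length. Finally, $\gamma_\alpha=1$ is checked by adding up the exponent of each prime that occurs in a leaf.

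**The reduction:** We reduce from the truth of a QBF with a CNF matrix. Append universal Boolean variables that spell a clause number. The formula then has the form $Q_1b_1\cdots Q_mb_m\,\varphi$, where $\varphi$ says that the selected clause, if there is one, is satisfied.

Use a unary predicate $P$. For each $b_i$ introduce a product variable $y_i$, and read $b_i$ as $P(y_i)$. If $b_i$ is existential, put two sum variables $x_i,x_i'$ immediately before $y_i$. The diagrams maintain a bit $c$, initially 0 in $B_1$ and 1 in $B_2$. A universal variable leaves $c$ unchanged, and an existential variable updates it by
$$c\leftarrow\begin{cases}0&\text{if }P(x_i)=P(x_i'),\\ P(x_i)\oplus(c\wedge b_i)&\text{otherwise.}\end{cases}$$
The leaf is $1/3$ if the final bit is 1 and $\varphi$ is false, and $2/3$ otherwise. This update adapts the disjunction gadget used for isomorphism problems [12].

**Correctness of the construction:** Fix an interpretation in which $n_1$ objects satisfy $P$ and $n_0$ do not. For an initial string $b$ of Boolean values, let $W_c(b)$ be the aggregate over the remaining variables when the current bit is $c$. We claim that $W_0(b)\ge W_1(b)$, that equality holds if the remaining QBF is true, and that the inequality is strict if it is false and $n_0,n_1>0$.

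The claim holds at the leaves. For the inductive step put $A_c=W_c(b0)^{n_0}$ and $C_c=W_c(b1)^{n_1}$. At a universal variable $W_c(b)=A_cC_c$, and the claim follows.

At an existential variable, the pairs $x_i,x_i'$ that agree on $P$ contribute the same value for both choices of $c$. The other pairs contribute $A_0C_0$ and $A_1C_1$ when $c=0$, and $A_0C_1$ and $A_1C_0$ when $c=1$, each $n_0n_1$ times. Hence
$$W_0(b)-W_1(b)=n_0n_1(A_0-A_1)(C_0-C_1), \tag{4}$$
which proves the claim. Taking $b$ empty shows that the diagrams are equivalent iff the QBF is true.

**Node ordering:** Test the bits of the clause number first, and then the other atoms in aggregation order. The diagram needs to remember only the clause number, whether that clause is already satisfied, $c$, and two further bits. It is therefore sorted and has polynomial size. □

With a final max or min block, a table entry depends on the whole interpretation, so we can no longer pass to a rich extension. We instead use the recursion to extract a small witness from an arbitrary table.

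**Lemma 8.** If a test fails for a table on $V$, then it fails on the restriction to some $S\ni o$ of size $2^{\mathrm{poly}(h,k)}$.

**Proof.** We obtain a bound $N_j$ for depths at least $j$, starting with $N_h=1$. For a failing test of depth $j<h$, choose $\alpha$ with $\gamma_\alpha\ne1$ or $G_\alpha\ne1$, and put $o$ and $\operatorname{supp}\alpha$ in $S$. If $\gamma_\alpha\ne1$ we are done by Lemma 6(a).

Otherwise, for each pair of factors $M,M'$ of $G_\alpha$, choose a nonzero $D_{\ell,\beta}$ with $\ell=\langle M,M'\rangle$, and add $\operatorname{supp}\beta$ to $S$. If its positions have depth $h$, it is a rational that is unchanged by restriction. If not, choose a product in it whose class has nonzero coefficient sum. For each product outside this class, add the set given by induction for the failing test that compares the two.

A test that fails on a subset of $S$ also fails on $S$, since identities are preserved by restriction. The chosen class is therefore unchanged on $S$, and $D_{\ell,\beta}$ remains nonzero. The coefficients with smaller $\ell$ remain zero. Thus every $\langle M,M'\rangle$ is unchanged, and Lemma 6 shows that the test fails on $S$. We may take
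$$N_j=1+h+(4k\cdot h!)^2(k^2+KN_{j+1}),$$
so $N_0=2^{\mathrm{poly}(h,k)}$. □

**Theorem 9.** Unbounded Equivalence is coNEXP-complete for positive equality-free diagrams whose list consists of sum, average and product aggregations followed by one block of max. The same holds with min in place of max.

**Proof.**

**Membership in coNEXP:** Suppose the diagrams differ on $I$. The root test fails for its table, so Lemma 8 gives an exponentially bounded set $S$ on which it fails. For each position of depth $h$ over $S$, add a tuple of objects at which the final max or min is attained. Add the constants as well, and let $J$ be the resulting sub-interpretation. Its size is still $2^{\mathrm{poly}(q)}$.

The tables of $I$ and $J$ agree on $S$. The root test for $J$ therefore fails on $S$, and hence fails on $J$. Conversely, failure of the root test on any $J$ gives a blow-up on which the diagrams differ. To recognize non-equivalence, we guess $J$ and run the recursive procedure on its table. Apart from storing $J$, this uses space polynomial in the input and $\log|J|$, and thus exponential time.

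**The reduction:** We use the NEXP-complete problem of tiling a $2^m\times2^m$ grid, given $m$ in unary, a set of tiles with horizontal and vertical compatibility relations, and a corner tile [17]. Unary predicates $P_1,\ldots,P_{2m}$ give each object an address, and further unary predicates give it tiles. A pair of objects is *consistent* if the following conditions hold:

- Each has exactly one tile, which is the corner tile if its address is zero.
- If their addresses are equal, so are their tiles.
- If their addresses are adjacent, their tiles are compatible.

The list starts with $2m$ existential gadgets from Theorem 7, the $i$th using $P_i$. They determine a string $b$ and a bit $c$. Next comes a product variable $w$, and then a final block on $w',w''$. Let $\psi$ say that $w$ has address $b$ and that $w',w''$ are consistent. For a min block, the leaf is 2 if $c=0$ and $\psi$ holds, and 1 otherwise. For a max block, it is 1 if $c=1$ and $\psi$ holds, and 2 otherwise.

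**Correctness of the construction:** For a full address $b$ we have $W_0(b)\ge W_1(b)$. The inequality is strict iff some object has address $b$ and all pairs are consistent. By (4), the diagrams differ iff it is strict for every $b$ and each $P_i$ takes both truth values. The first condition implies the second. Thus the diagrams differ on some interpretation iff a tiling exists.

**Node ordering:** Test the predicates $P_i$ in order, followed by the tile predicates. Maintaining $c$ and comparing addresses bit by bit take a constant amount of memory. Reading the tiles requires remembering at most two of them. The diagrams are therefore sorted and have polynomial size. □

We can now give the classification. A pattern is *decidable* if Unbounded Equivalence is decidable for lists with that pattern and arbitrary block sizes.

**Theorem 10.** Consider equality-free diagrams with max, min, sum, average and product aggregation, where the bound on arity is at least two.

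(a) For positive diagrams, a pattern is decidable iff no max or min block is followed by another block.

(b) When zero leaves are allowed, a pattern is decidable iff it is a subsequence of $\Sigma\max$ or of $\Sigma\,\Pi\min$.

**Proof.**

**The undecidable patterns:** Finite satisfiability is undecidable for equality-free sentences $\forall\mathbf x\exists\mathbf y\,\psi$ with unary and binary predicates [3]. We assign $\mathbf x$ and $\mathbf y$ to two blocks, put an unused variable in every other block, and represent $\psi$ by a sorted decision tree. Aggregating over an unused variable applies a strictly increasing function that fixes zero. Let $B_2$ be a single leaf, and choose the leaves as follows.

| Block of $\mathbf x$ | Later block of $\mathbf y$ | $B_1$ if $\psi$ | $B_1$ if $\neg\psi$ | $B_2$ |
|---|---|---|---|---|
| min | max, $\Sigma$ or $\Pi$ | 2 | 1 | 1 |
| max | min, $\Sigma$ or $\Pi$ | 1 | 2 | 2 |
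| $\Pi$ | max or $\Sigma$ | 1 | 0 | 0 |

In each row, the aggregate over $\mathbf y$ differs from that of $B_2$ iff some $\mathbf y$ satisfies $\psi$. The aggregate over $\mathbf x$ differs iff this happens for every $\mathbf x$. Hence the diagrams differ exactly on the models of the sentence. The first two rows cover all patterns excluded in (a), and the three rows cover all patterns excluded in (b).

**The decidable patterns:** Theorems 7 and 9 give (a). For (b), first replace averages by sums. If there is no product block, adding 1 to every leaf shifts both values by the same amount, and (a) applies.

It remains to treat $\sum_{\mathbf x}\prod_{\mathbf y}\min_{\mathbf w}$, where $\mathbf x$ and $\mathbf w$ may be empty. For a given $I$, let $g_i(\mathbf x,\mathbf y)$ be the result of the min block in $B_i$. Let $E_{i,\mathbf x}$ be zero if some $g_i(\mathbf x,\mathbf y)$ is zero, and let it be $\prod_{\mathbf y}g_i(\mathbf x,\mathbf y)^{n^{\mathbf y}}\in\mathcal E$ otherwise. Then
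$$\mathrm{MAP}_{B_i}(I[n])=\sum_{\mathbf x}n^{\mathbf x}E_{i,\mathbf x}.$$
By Lemma 4, the diagrams agree on all blow-ups of $I$ iff, for each $\alpha$, they have the same multiset of nonzero terms $E_{i,\mathbf x}$ with $n^{\mathbf x}=n^\alpha$. Two nonzero terms are equal iff, for each $\beta$, their products of $g$-values over the tuples with $n^{\mathbf y}=n^\beta$ agree. The criterion is thus decidable for a given $I$.

Suppose it fails at $\alpha$. At most $2\cdot q!$ terms are involved. Form $S$ from $\operatorname{supp}\alpha$, one tuple $\mathbf y$ witnessing each zero term, and the support of one distinguishing $\beta$ for each pair of unequal nonzero terms. Obtain $J$ by adding the constants and witnesses for all minima with $\mathbf x,\mathbf y$ over $S$.

In passing from $I$ to $J$, minima over $S$ are unchanged and the others cannot decrease. The same terms are therefore zero. The nonzero terms have the same restrictions to $S$ as in $I$, and the two multisets of restrictions differ. So the criterion fails in $J$. The size of $J$ is bounded by a computable function of $q$, and we can check all interpretations up to that size. □

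## 5 The Complexity of Equivalence with Noisy Quantifiers

We now allow equality. Copies of an object can then be distinguished, and exponents such as $n_v-1$ appear. For product and noisy-or we handle these exponents by proving that distinct intermediate values cannot cancel.

**Theorem 11.** Unbounded Equivalence for noisy diagrams, with equality and constants allowed, is PSPACE-complete.

**Proof.** Let the blocks have sizes $k_1,\ldots,k_h\ge1$, where we may assume $h\ge1$. A position of depth $j$ now consists of a choice of diagram and values for the first $j$ blocks. Let $f_a$ be the aggregate at $a$ if the next block is a product, and one minus this aggregate if it is a noisy-or. At depth $h$, use the type that a further alternating block would have. At every depth below $h$ we then have
$$f_a=\prod_{\mathbf y}(1-f_{a,\mathbf y}). \tag{5}$$

**Values on blow-ups:** Fix a $q$-rich $I^*$ with domain $V$, and let $U=(q,\infty)^V$. Consider a position $a$ of depth $j<h$ in a blow-up, and suppose that $a$ and the constants use $a_v$ copies of $v$. Permuting the unused copies divides the tuples $\mathbf y$ into finitely many orbits. The size of each orbit is a product of falling factorials $(n_v-a_v)(n_v-a_v-1)\cdots$, and this polynomial is positive on $U$.

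Consequently (5) defines analytic functions $f_a:U\to(0,1)$ that give the correct values at integer points. Let $X_j$ be the finite set of these functions at depth $j$, where $X_h$ consists of rational constants. Collecting orbits gives
$$f_a=\prod_{g\in X_{j+1}}(1-g)^{m_{a,g}(n)},\qquad m_{a,g}\in\mathbb Z[n],\qquad\sum_g m_{a,g}=\Bigl(\sum_vn_v\Bigr)^{k_{j+1}}. \tag{6}$$
For each $f\in X_j$ choose one position $a$ with $f_a=f$, and write
$$f=E_f\prod_g(1-g)^{m_{a,g}(0)},\qquad E_f=\prod_g(1-g)^{m_{a,g}-m_{a,g}(0)}.$$
By downward induction and (1), $E_f\in\mathcal E$ and $f$ is a positive quotient. Since $f<1$, so is $1-f$. Moreover, $f/E_f$ lies in the field generated over $\mathbb Q$ by the $E_g$ of greater depth. We regard each function as labelled by its depth.

**Claim 1.** A product of integer powers of the functions $1-f$ of depth below $h$ is a unit of $\mathcal R$ only if all exponents are zero.

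We first note a consequence. Suppose $\prod_f(1-f)^{m_f}\prod_pp^{m_p}=1$, where $p$ ranges over primes and the exponents are integer polynomials. Group the factors by the monomials in their exponents. By Claim 1 each resulting base is a rational constant or not a unit. Lemma 5 makes each base 1, and Claim 1 then gives $m_f=0$ for all $f$. We call this *uniqueness of exponents*.

We prove Claim 1 for depths at least $j$, by downward induction on $j$. Let $\Gamma\subseteq\mathcal E$ be generated by the $E_f$ of depth at least $j$. We construct a homomorphism $d:\Gamma\to\mathbb Z$ that is positive on the generators of depth $j$ and zero on the deeper ones.

If $j<h-1$, every member of $\Gamma$ is a product of polynomial powers of primes and of functions $1-g$ of depths $j+1,\ldots,h-1$. By induction, the exponents $m_g$ are unique. Put
$$d=\sum_{g\in X_{j+1}}m_g(1,\ldots,1).$$
By (6), this is $|V|^{k_{j+1}}$ on generators of depth $j$. It is zero on deeper generators.

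If $j=h-1$, each $\log E_f$ is a real polynomial. Its homogeneous part of degree $k_h$ is negative at $(1,\ldots,1)$, because every $\log(1-g)$ is negative and the corresponding parts of the $m_{a,g}$ have non-negative coefficients, not all zero. Negating this value gives a real homomorphism that is positive on the generators. Since $\Gamma$ is free abelian of finite rank, rational approximation and scaling give an integer one.

After a further scaling, $d$ extends to the free abelian group $\mathcal E$. For a new indeterminate $t$, the substitution $E\mapsto t^{d(E)}E$ is an injective ring homomorphism $\mathcal R\to\mathcal R[t,t^{-1}]$, and so extends to fractions. It fixes every function of depth greater than $j$. It sends $f\in X_j$ to $t^{d_f}f$, where $d_f=d(E_f)>0$.

Suppose the product with exponents $e_f$ is a unit. Applying the substitution and dividing by the original product gives
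$$\prod_{f\in X_j}\left(\frac{1-t^{d_f}f}{1-f}\right)^{e_f}=t^e$$
for some integer $e$. Evaluate at a point of $U$ where the members of $X_j$ have distinct values.

If some $e_f$ with $f\in X_j$ is nonzero, choose such an $f$ with $d_f$ greatest. Let $t_0=\zeta f^{-1/d_f}$, where $\zeta$ is a primitive $d_f$th root of unity. Then $1-t_0^{d_f}f=0$. If also $1-t_0^{d_g}g=0$ with $e_g\ne0$, then $\zeta^{d_g}$ is a positive real. This forces $d_f$ to divide $d_g$, so $d_g=d_f$ and $g=f$. The left side therefore has a zero or pole at $t_0\ne0$, a contradiction. Thus the exponents at depth $j$ vanish, and induction handles the others. This proves Claim 1.

**Membership in PSPACE:** We compare positions by counting equivalent children, as in Lindell's algorithm for trees [15]. Let $a,b$ be positions of depth $j<h$ over an interpretation $J$. The procedure $\mathrm{Same}(J,a,b)$ considers every extension $J'$ of $J$ by a set $T$ of at most $k_{j+1}$ objects, including $T=\emptyset$. Let $Y$ be the set of $k_{j+1}$-tuples over $J'$ that use every object of $T$.

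- If $j=h-1$, it checks that the rationals $\prod_{\mathbf y\in Y}(1-f_{a,\mathbf y})$ and $\prod_{\mathbf y\in Y}(1-f_{b,\mathbf y})$ are equal.
- Otherwise, it forms the lists of positions $(a,\mathbf y)$ and $(b,\mathbf y)$ for $\mathbf y\in Y$. It checks that every position in either list has equally many matches in both lists, using $\mathrm{Same}(J',\cdot,\cdot)$ to decide matches.

The procedure accepts if all checks succeed.

**Claim 2.** Let $J$ be a sub-interpretation of $I^*$ with at most $q-k_{j+1}-\cdots-k_h$ objects. The following are equivalent:

(i) $\mathrm{Same}(J,a,b)$ accepts.

(ii) $f_a=f_b$ in every finite interpretation extending $J$.

(iii) $f_a=f_b$ as functions on $U$.

We use downward induction on $j$. By richness, every $J'$ considered by the procedure embeds in $I^*$ over $J$, so the inductive hypothesis applies to it.

For (i)⇒(ii), let $I$ extend $J$, and partition the tuples in (5) by their set $T$ of entries outside $J$. If $j=h-1$, the check says directly that each part contributes the same product for $a$ and $b$. Otherwise, by induction, matching is an equivalence relation that implies equal values in $I$, so the counting check gives the same conclusion.

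The implication (ii)⇒(iii) follows by considering the blow-ups of $I^*$, clearing denominators, and applying Lemma 4(d).

For (iii)⇒(i), let $T_\alpha$ consist of $\alpha_v$ copies of each $v$, all outside $J$. Let $\mu_{a,g}(\alpha)$ count the tuples $\mathbf y$ over $J\cup T_\alpha$ that use all of $T_\alpha$ and have $f_{a,\mathbf y}=g$. By symmetry this does not depend on the chosen copies, and
$$m_{a,g}=\sum_\alpha\mu_{a,g}(\alpha)\prod_v\binom{n_v-[v\in J]}{\alpha_v}.$$
These products of binomial coefficients are linearly independent over $\mathbb R$. If $j<h-1$, uniqueness of exponents gives $m_{a,g}=m_{b,g}$, and hence $\mu_{a,g}(\alpha)=\mu_{b,g}(\alpha)$ for all $g,\alpha$. If $j=h-1$, taking logarithms in (6) shows that $\prod_g(1-g)^{\mu_{a,g}(\alpha)}$ is the same for $a$ and $b$. Every extension considered by the procedure occurs in $I^*$ as some $J\cup T_\alpha$, and by induction the recursive calls decide equality of functions. All checks therefore succeed. This proves Claim 2.

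To decide equivalence, run $\mathrm{Same}$ on the two root positions for each $J$ consisting of the objects named by constants. Each such $J$ extends to a $q$-rich interpretation, so Claim 2 proves correctness. Each of the $h$ levels stores an interpretation with at most $q$ objects, a few tuples, and counters of polynomial length. The lists are enumerated one entry at a time, and products of rationals are compared by their prime exponents. The algorithm therefore uses polynomial space.

**Hardness:** Use the reduction of Theorem 7 with noisy-or in place of sum. Its leaves already lie in $(0,1)$. At an existential variable,
$$(1-A_0C_1)(1-A_1C_0)-(1-A_0C_0)(1-A_1C_1)=(A_0-A_1)(C_0-C_1).$$
The values $1-W_1(b)$ and $1-W_0(b)$ are obtained by raising the two products on the left to the power $n_0n_1$ and multiplying by a common positive factor. Thus $W_0(b)-W_1(b)$ has the same sign as the right side of (4), and the rest of the argument is unchanged. □

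The restriction on leaves is needed. If leaves 0 and 1 are allowed, these diagrams express all prenex first order sentences and equivalence is undecidable.

## 6 Discussion

We have shown that equivalence over all finite interpretations can be decided with unrestricted alternation in two settings: positive equality-free diagrams with sums and products, and noisy diagrams with equality. In both, the problem has the same complexity as evaluating a first order sentence on one structure. For equality-free diagrams, Theorem 10 also shows exactly which block patterns lose decidability through max, min or zero leaves. The undecidable patterns include $\max\Sigma$, the form of the value functions used for planning with additive rewards [14].

The proofs bear on the simplification of diagrams by evaluation on representative examples [13, 14]. For the diagrams of Theorem 7, over a given signature without constants and with a given number of variables, the blow-ups of one sufficiently rich interpretation form a complete set of examples. With a final max or min block, a counterexample can be taken to be a blow-up of an interpretation of exponential size, and the tiling reduction shows that exponentially many objects may be needed. Our algorithms treat the multiplicities symbolically, and we have not given an explicit bound on them.

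The main case left open is equality combined with alternating sums and products. Exponents such as $n_v-1$ then introduce division inside sums, so the polynomials of bounded degree in Lemma 6 are no longer available. We do not know whether this case is decidable for positive leaves, or whether the pattern $\Sigma\,\Pi$ is decidable with both equality and zero leaves. We have also not determined the exact complexity for a fixed number of blocks.
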